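# What escape times determine about a directed graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a directed graph is determined by the average mean escape times of its vertex subsets, the objective proposed for subgraph detection by Boyd, Fraiman, Marzuola, Mucha and Osting. For strongly connected, unweighted, loopless graphs we give a complete answer. Two such graphs have the same escape times if and only if their transition matrices differ by balanced reversals of modules. No knowledge of the degrees is assumed. As a consequence, the means determine the full law of every escape time. For weighted graphs this fails. We classify all Markov chains in which the escape time of a set depends only on its size. Up to laziness and relabeling, they form a one-parameter family of cotangent circulants, whose cyclic order is invisible to escape times.

## 1. Introduction

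A subgraph detection method starts by assigning a score to each set of vertices, and it can use only what the score retains about the network. The total edge weight inside a set, for example, is unchanged when any edge is reversed. Boyd, Fraiman, Marzuola, Mucha and Osting [3] score a set by the mean time that a uniformly placed random walker needs to leave it. They present sensitivity to edge direction as a main advantage of this choice. It is therefore natural to ask which graphs the score can tell apart.

Inverse problems for random walks have been studied with other data. These include the matrix of mean first passage times, in which the starting vertex is known [13], and joint laws of hitting times and places [6]. There is also an algebraic theory of matrices with equal principal minors. It was developed by Hartfiel and Loewy [11, 12] and completed by Chatterjee, Ghosh, Gurjar and Raj [5], with combinatorial forerunners in [9, 2]. Delmas, Dronnier and Zitt [7] showed that the Perron roots of all principal submatrices of a nonnegative matrix determine its principal minors.

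The closest work is that of Pemmasani [14]. He shows that the joint law of the occupation times of a finite Markov chain determines the chain up to operations he calls lumped reversals. That law encodes a rational function with one variable per state, from which the principal minors of a bordered matrix can be read off. A mean escape time is only a ratio of two of these minors.

We prove that for unweighted graphs the ratios nevertheless determine the minors, and we deduce an exact description of the graphs with given escape times (Theorem 2.8). The passage from ratios to minors is false for weighted graphs of every order $n\ge4$. We show this by finding all weighted graphs on which sets of equal size have equal scores (Theorem 3.1).

### 1.1. An Inverse Problem in Graphs

All graphs are directed and strongly connected, on a fixed vertex set $V$ with $n=|V|\ge3$. A graph is *simple* if its adjacency matrix $A$ has entries in $\{0,1\}$ and zero diagonal. Two-way edges are allowed. Let $d_i=\sum_jA_{ij}$, let $D=\operatorname{diag}(d)$, and let $P=D^{-1}A=(p_{ij})$. We write $P_S$ for a principal submatrix and $J=\mathbf 1\mathbf 1^T$. Primes refer to a second graph $G'$.

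Let $T_S$ be the first time at which the walk, started uniformly on $V$, is outside $S$. For $\emptyset\ne S\subsetneq V$, the *average mean escape time* of [3] is $\tau(S)=\mathbb E\,T_S$. We use the normalization
$$F(S)=n\,\tau(S)=\mathbf 1^T(I-P_S)^{-1}\mathbf 1 .$$

A set $C\subseteq V$ is a *module* of $P$ if $p_{ik}=p_{jk}$ and $p_{ki}=p_{kj}$ for all $i,j\in C$ and $k\notin C$. Singletons and $V$ are the trivial modules. To *transpose* $C$ is to replace the block $P_C$ by $P_C^T$.

Suppose that a module $C$ is partitioned into modules $C_1,\dots,C_m$ and that
$$\sum_{j\in C\setminus C_r}p_{ij}=\sum_{j\in C\setminus C_r}p_{ji}\qquad\text{for all $r$ and all } i\in C_r. \tag{1.1}$$
The corresponding *balanced reversal* exchanges $p_{ij}$ and $p_{ji}$ whenever $i,j\in C$ lie in different parts. It preserves row sums, and it amounts to transposing $C$ and then each $C_r$. One example is replacing a doubly stochastic $P$ by $P^T$. Another is reversing a directed cycle whose vertices have the same connections to the rest of the graph. We will show that these operations account for every coincidence $\tau=\tau'$ between simple graphs.

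### 1.2. Outline of the Paper

In Section 2, we treat simple graphs. We first show that sets of at most three vertices determine each unordered pair $\{p_{ij},p_{ji}\}$. We then use larger sets to recover principal minors, and from them the directions. In Section 3, we classify the weighted graphs whose escape times depend only on size. We conclude in Section 4 with some open questions.

## 2. Analysis of simple graphs

### 2.1. Escape times of two and three vertices

In this subsection $P$ has zero diagonal and arbitrary weights. Put $q_{ij}=p_{ij}/(1+p_{ij})$. Inverting a $2\times2$ matrix gives
$$\frac1{F(\{i,j\})-1}=1-q_{ij}-q_{ji}. \tag{2.1}$$
For $S=\{i,j,k\}$ we write $F(S)=\sum_{t\ge0}\mathbf 1^TP_S^t\mathbf 1$ as a bracket with three *slots*,
$$[\,q_{ij},q_{ji};\ q_{jk},q_{kj};\ q_{ki},q_{ik}\,].$$
The series defines the bracket, possibly as $+\infty$, for any six numbers in $[0,1)$. Transposing $P_S$ shows that we may swap the two entries in all slots at once. Combining this with relabeling shows that we may permute the slots.

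If $F=F(S)$ is finite, then $h=(I-P_S)^{-1}\mathbf 1/(F-1)$ satisfies
$$\sum_{l\in S\setminus\{r\}}\frac{h_l}{1-q_{rl}}=1\quad(r\in S),\qquad\qquad \sum_{l\in S}h_l=1+\frac1{F-1}. \tag{2.2}$$
The three linear equations on the left have positive determinant, so their solution is unique. Conversely, if that solution is positive and has sum greater than $1$, then $(I-P_S)h>0$ and the bracket is finite.

To *tilt* a slot is to decrease its first entry and increase its second by the same amount.

**Lemma 2.1 (Tilting).** *Let $[f_1,b_1;f_2,b_2;f_3,b_3]$ be finite, with $f_2\ge b_3$ and $f_3\ge b_2$. Tilting slot 1 leaves the value unchanged if both inequalities are equalities, and strictly decreases it otherwise. The same holds with the slots permuted.*

*Proof.* Let $u=(I-P_S)^{-1}\mathbf 1$ and $v=(I-P_S)^{-T}\mathbf 1$. Since $dp/dq=(1+p)^2$, the value decreases at the rate
$$(1+p_{ij})^2v_iu_j-(1+p_{ji})^2v_ju_i .$$
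Subtracting the equations for $u_i$ and $u_j$, and those for $v_i$ and $v_j$, gives
$$(1+p_{ij})u_j-(1+p_{ji})u_i=(p_{jk}-p_{ik})u_k,\qquad (1+p_{ij})v_i-(1+p_{ji})v_j=(p_{ki}-p_{kj})v_k .$$
So the rate has the claimed sign. The value stays finite during the tilt, because finiteness is an open condition and the series is lower semicontinuous. ∎

For a finite bracket with value $F$ and entry sum $W$, put $\psi=4/(F-1)-2+W$. A *unit fraction* is the reciprocal of a positive integer.

**Lemma 2.2.** *In (a), (c) and (d), assume that the brackets are finite.*

*(a) The bracket $[a,b;b,c;c,a]$ has $\psi=0$. The bracket $[\mu,\alpha;\alpha,\gamma;\gamma,0]$ has $\psi=\mu(2\gamma-2\alpha-\mu)/(2-\mu)$.*

*(b) Fix $a>0$ and let $H(s,t)=[a+s,0;\,t,a;\,a,0]$. If $0\le s<t$ and $H(s,t)<\infty$, then $H(t,s)<H(s,t)$.*

*(c) If $a+b$, $b-a$ and $c$ are unit fractions, then $[a+b,0;\,b-a,a+c;\,a+c,0]\ne[a,b;b,c;c,a]$.*

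*(d) Suppose that $q_{ik}=q_{ki}=0$, in which case we call the triple a path centered at $j$. Then $\lambda=F-1$ is given by*
$$\lambda=1+\frac{(1+p_{ij}+p_{kj})(1+p_{ji}+p_{jk})}{1-p_{ij}p_{ji}-p_{jk}p_{kj}}. \tag{2.3}$$
*Put $\mathcal I=q_{ij}q_{kj}$ and $\mathcal O=q_{ji}q_{jk}$. Two such paths with the same value and the same slot sums satisfy*
$$\mathcal I+\mathcal O-\lambda\,\mathcal I\mathcal O=\mathcal I'+\mathcal O'-\lambda\,\mathcal I'\mathcal O'. \tag{2.4}$$

*Proof.* (a) For the first bracket, (2.2) gives $2\sum h_l=3-a-b-c$. Whenever $q_{ki}=q_{kj}=\gamma$, we have $h_i+h_j=1-\gamma$, and hence $1/(F-1)=h_k-\gamma$. For the second bracket the other two equations give $h_k=(1-\mu+\gamma-\alpha)/(2-\mu)$. Both formulas follow.

(b) For $[\mu,0;\alpha,\gamma;\gamma,0]$, the solution of (2.2) is
$$h_k=\frac{(1-\alpha)(1-\mu+\gamma)}{1+(1-\alpha)(1-\mu)},\qquad h_j=(1-\mu)(1-h_k),\qquad h_i=1-\frac{h_k}{1-\alpha}. \tag{2.5}$$
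It is positive if $\gamma\le\mu$. For $H(s,t)$ we get
$$h_k=\frac{(1-s)(1-t)}{1+(1-s)(1-t)-a(1-t)}.$$
When $s<t$, exchanging $s$ and $t$ increases $h_k$. So $H(t,s)$ is finite and smaller.

(c) Put $\mu=a+b$ and $\alpha=b-a$. Equality of the brackets means $h_k=(1+c-\alpha)/2$ in (2.5), which simplifies to $\alpha c=\mu(c-\alpha)(1-\alpha)$. With $N=1/\alpha$ and $r=N-1/c$, this reads $1/\mu=r(N-1)/N$. It forces $0<r<N$, and then the right side is not an integer.

(d) Eliminating $u_i$ and $u_k$ from $(I-P_S)u=\mathbf 1$ gives (2.3). In terms of $q$, it reads
$$\lambda-1=\frac{(1-\mathcal I)(1-\mathcal O)}{\kappa-\mathcal I\mathcal O},\qquad \kappa=(1-q_{ij}-q_{ji})(1-q_{jk}-q_{kj}).$$
So both sides of (2.4) equal $1-(\lambda-1)\kappa$. ∎

### 2.2. Recovering the transition probabilities up to direction

In a simple graph, $q_{ij}=A_{ij}x_i$, where $x_i=1/(d_i+1)$ is a unit fraction. A triple does not by itself determine its transition probabilities. For example, the path $i\to j\leftrightarrow k$ with out-degrees $1,1,3$ and the path $i\leftrightarrow j\leftrightarrow k$ with out-degrees $3,3,1$ have the same escape times on all subsets. The next proposition shows that such coincidences never extend to whole graphs.

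**Proposition 2.3.** *Let $G$ and $G'$ be simple, with $\tau=\tau'$ on proper subsets of size at most three. Then $\{p_{ij},p_{ji}\}=\{p'_{ij},p'_{ji}\}$ for all $i\ne j$.*

*Proof.* By (2.1), the sums $q_{ij}+q_{ji}$ agree in the two graphs. If $n=3$, all values lie in $\{0,\frac13,\frac12\}$ and the sum determines the pair. So let $n\ge4$. Then every triple has a finite escape time.

Call a pair of vertices *defective* if the conclusion fails for it. Its *height* is the largest of its four $q$-values. Suppose that defective pairs exist, and choose one of least height $\mu$. By symmetry we may assume that $\mu=q_{ij}$. Put $\xi=q_{ji}$, $a=q'_{ij}$ and $b=q'_{ji}$. Then
$$\mu+\xi=a+b,\qquad \xi<a<\mu,\qquad \xi<b<\mu,\qquad x_i=\mu,\quad x_i'=a,\quad x_j'=b .$$
For a third vertex $k$, write the two equal values of $F(\{i,j,k\})$ as
$$F=[\mu,\xi;\ \alpha,\beta;\ \gamma,\delta],\qquad F'=[a,b;\ \alpha',\beta';\ \gamma',\delta'].$$
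Corresponding slots have equal sums, and
$$\xi,\alpha\in\{0,x_j\},\quad \beta,\gamma\in\{0,x_k\},\quad \delta\in\{0,\mu\},\quad \alpha'\in\{0,b\},\quad \beta',\gamma'\in\{0,x_k'\},\quad \delta'\in\{0,a\}.$$
In particular, $\alpha>0$ implies $\xi\in\{0,\alpha\}$, and $\alpha\ge b$ implies $\xi=0$.

**Step 1.** *If $\gamma>0$ and $\delta=0$, then $k$ has one of the following types.*

- *Type I: $\alpha=\alpha'=\delta'=0$.*
- *Type II: $a=b$, and the brackets are $[\mu,\xi;0,a;a,0]$ and $[a,a;a,0;0,a]$.*
- *Type III: the brackets are $[\mu,0;b,a;a,0]$ and $[a,b;0,\mu;0,a]$.*

If $\gamma'\delta'>0$, the pair $\{i,k\}$ is defective, so minimality gives
$$\gamma=a+\gamma'\ge\mu . \tag{2.6}$$

*Case $\beta=0$.* In each row of the table, tilting the listed slots of $F$ in the listed order produces $F'$ or its transpose.

| Configuration | Slots tilted | Bracket reached |
|---|---|---|
| $\delta'=0,\ \beta'=0$ | 1 | $[a,b;\alpha,0;\gamma,0]$ |
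| $\delta'=0,\ \beta'=\gamma$ | 2, 1 | $[a,b;\alpha',\gamma;\gamma,0]$ |
| $\gamma'=0$, so $\gamma=a$ | 1, 2 | $[b,a;\beta',\alpha';a,0]$ |
| $\gamma'\delta'>0,\ \alpha'=b,\ \beta'\le a$ | 1, 2, 3 | $[a,b;b,\beta';\gamma',a]$ |
| $\gamma'\delta'>0,\ \alpha'=b,\ \beta'>a$ | 1, 2, 3 | $[b,a;\beta',b;a,\gamma']$ |
| $\gamma'\delta'>0,\ \alpha'=0,\ \beta'=\gamma'$ | 3, 1 | $[b,a;\gamma',0;a,\gamma']$ |

Lemma 2.1 applies to every tilt. Row 2 needs $\gamma\ge\xi$, which holds because $\xi>0$ forces $\alpha=\xi<b$, hence $\alpha'=0$ and $\gamma=\xi$. Row 4 uses (2.6), and row 6 uses $\alpha\ge\xi$. The first tilt in each row is strict, so $F>F'$, a contradiction.

The only remaining configuration is $\gamma'\delta'>0$ with $\alpha'=\beta'=0$. This is a path centered at $i$. Distinct unit fractions differ by at least their product, so (2.4) gives
$$\lambda a^2b\gamma'=(\mu-a)\gamma'+a(\mu-b)\ge a\mu(\gamma'+b).$$
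Since $b,\gamma'\le\frac13$, we get $\lambda\ge6\mu/a$. Thus $\lambda>6$, and $\lambda\ge9$ if $d_i=1$. On the other hand, $\xi<a<\mu$ gives $p_{ji}\le1/(d_i+2)$. Then (2.3) gives $\lambda\le8$ if $d_i=1$, and $\lambda\le34/7$ if $d_i\ge2$. So $\beta=0$ is impossible.

*Case $\beta=\gamma$ and $\delta'=0$.* If $\beta'=\gamma$, only slot 1 differs between the brackets. Lemma 2.1 forces $\alpha=0$, which is type I. If $\beta'=0$, then $\alpha+\gamma=b<\mu$, so minimality forces $\alpha=0$ and $\gamma=b$. Lemma 2.1 then gives
$$F=[a,b;0,b;b,0]<[a,b;b,0;b,0]=F'.$$

*Case $\beta=\gamma$ and $\gamma'=0$.* Here $F=[\mu,\xi;\alpha,a;a,0]$ and, after transposing, $F'=[b,a;\beta',\alpha';a,0]$. We use Lemmas 2.1 and 2.2(b).

Suppose first that $\alpha'=0$, so that $F'=H(\alpha,b)$. If $\alpha<b$, then $F\le H(b,\alpha)<F'$. If $\alpha>b$, then $F=H(b,\alpha)>F'$. Hence $\alpha=b$, which is type III.

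Suppose next that $\alpha'=b$. If $\alpha\ge b$, then
$$F=H(b,\alpha)\ge H(\alpha,b)=[b,a;\,a+\alpha,0;\,a,0]>F'.$$
So $\alpha<b$ and $\beta'<a$. By minimality $\{j,k\}$ is not defective, whence $a=b$ and $\beta'=\alpha$. Now only slot 1 differs, so $\alpha=0$. This is type II.

*Case $\beta=\gamma$ and $\gamma'\delta'>0$.* By (2.6), $\gamma$ exceeds both $b$ and $\gamma'$. Hence $\alpha'=b$, $\beta'=\gamma'$ and $\alpha=b-a$, and $F'$ has $\psi=0$. If $\xi=\alpha$ or $\alpha=0$, then $F=[2a,\alpha;\alpha,\gamma;\gamma,0]$, using the equality case of Lemma 2.1 when $\alpha=0$. Lemma 2.2(a) gives $\gamma=a+\alpha=b$, contradicting (2.6). If $\xi=0<\alpha$, then $F\ne F'$ by Lemma 2.2(c). This completes Step 1.

**Step 2.** *We have $x_j\ne b$. In particular, type III does not occur.*

Suppose that $x_j=b$. Then $\xi=0$, $\mu=a+b$ and $d_j>d_i$. Counting out-neighbors, at least two vertices $k$ have $\alpha=b$ and $\delta=0$. We claim that each has $\beta=a$ and $\alpha'=0$.

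If $\gamma>0$, this follows from Step 1. Otherwise the triple is a path centered at $j$. If $\alpha'=0$, then (2.4) reads $\mu\beta=a(b+\beta)$, so $\beta=a$. If $\alpha'=b$, then (2.4) gives $b-\beta=\lambda ab\beta$. In that case $\beta>0$ and
$$\lambda=(d_k-d_j)/a, \tag{2.7}$$
which is an integer. By (2.3), $\lambda$ also equals
$$\Lambda(d_i,d_j,d_k):=1+\frac{(1+1/d_i+1/d_k)(1+1/d_j)}{1-1/(d_jd_k)},$$
which decreases in each argument. Here $d_i<d_j<d_k$.

If $d_i\ge2$, then $\lambda\le\Lambda(2,3,4)=39/11<4\le1/a$, contradicting (2.7). If $d_i=1$, then $a+b=\frac12$ gives $d_j\in\{2,3,5\}$. Also $\lambda\le\Lambda(1,2,3)<6\le2/a$, so $d_k=d_j+1$. The resulting values $26/5$, $47/11$ and $107/29$ of $\lambda$ are not integers. This proves the claim.

Now take two such vertices $k$ and $l$. They have $x_k=x_l=a$ and $x'_k=x'_l=\mu$. If they are not adjacent, (2.4) for the path $k,j,l$ reads $a^2+b^2-\lambda a^2b^2=(a+b)^2$, which is false. If they are adjacent, then $q_{kl}+q_{lk}$ lies in both $\{a,2a\}$ and $\{\mu,2\mu\}$, so $\mu=2a$. The brackets of $\{j,k,l\}$ are then $[a,a;a,a;a,a]$ and $[2a,0;0,2a;2a,0]$. They differ by Lemma 2.2(a).

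**Step 3.** *The contradiction.*

At least $d_i'-d_i\ge1$ vertices are out-neighbors of $i$ in $G'$ but not in $G$. By Steps 1 and 2, they all have type II. Hence $a=b$ and $\mu=2a-\xi$. Fix one such vertex $m$. Then
$$q_{mi}=q_{mj}=q'_{im}=q'_{jm}=a,\qquad q_{im}=q_{jm}=q'_{mi}=q'_{mj}=0 .$$
Since $p_{ji}<p_{ij}$ and rows sum to one, some third vertex $k$ has $\alpha>\delta$. Clearly $k\ne m$. By Steps 1 and 2, either $\gamma=\delta=0$ or $\delta=\mu$.

The triples $(j,k,m)$ and $(i,k,m)$ give, after transposing the primed brackets,
$$\begin{aligned}[\alpha,\beta;\ q_{km},q_{mk};\ a,0]&=[\beta',\alpha';\ q'_{mk},q'_{km};\ a,0],\\ [\delta,\gamma;\ q_{km},q_{mk};\ a,0]&=[\gamma',\delta';\ q'_{mk},q'_{km};\ a,0].\end{aligned} \tag{2.8}$$
Since $q_{mk}\le a$, Lemma 2.1 applies to slot 1 whenever slot 2 is $(q_{km},q_{mk})$. The tilt is strict if $q_{mk}\ne a$. Consequently,
$$q_{km}=q'_{mk}\quad\Longrightarrow\quad x_k'=a\ \ \text{ or }\ \ (\alpha,\delta)=(\beta',\gamma'). \tag{2.9}$$

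*Case $\gamma=\delta=0$.* For the path $i,m,k$, equation (2.4) reads $aq_{mk}=aq'_{km}$. So the hypothesis of (2.9) holds. For the path $i,j,k$ it reads
$$(a-\xi)(\alpha-\beta)=\lambda\,(a^2\alpha'\beta'-\mu\xi\alpha\beta). \tag{2.10}$$

Suppose that $\{j,k\}$ is defective. Then $x_k'=a$ by (2.9). The height is at least $\mu>a$, so $\alpha'=\beta'=a$. The right side of (2.10) is then positive, so $\alpha>\beta$ and $\alpha\ge\mu$. This forces $\xi=0$, $\alpha=2a$ and $\beta=0$. Now (2.10) gives $\lambda=2/a^2\ge32$, whereas (2.3) gives $\lambda\le5$.

So $\{j,k\}$ is not defective, and (2.10) becomes $\alpha-\beta=\lambda(a-\xi)\alpha\beta$. Thus $\alpha>\beta>0$ and $\alpha'=a$. Step 2 gives $\alpha\ne a$, so $\beta=a$ and $\xi=0$. Hence (2.7) holds again, now with
$$d_k+1=1/a=2(d_i+1),\qquad \lambda=\Lambda(d_i,d_j,d_k)\le\Lambda(1,1,3)=8 .$$
If $d_i\ge2$, then $1/a\ge6$ forces $d_j=d_k-1\ge4$. This gives $\lambda<4$, contradicting (2.7). If $d_i=1$, then $d_i'=d_j'=3$. But in $G'$ the vertex $j$ points to $i$, to $k$, and to at least two vertices of type II. This is impossible.

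*Case $\delta=\mu$.* Now $\xi=0$ and $\alpha>\delta=2a$. Slots 2 and 3 of $F'$ both have sum greater than $a$. Hence $\beta'=\gamma'=x_k'=:\eta$, and $\eta\ge\alpha-a>a$. By (2.9), $q_{km}\ne q'_{mk}$.

Suppose that $q_{km}<q'_{mk}$. If $\eta\ge2a$, tilting slot 2 and then slot 1 turns the right side of the second equation in (2.8) into its left side, with a strict decrease. So $\eta<2a$. This forces $\alpha'=\delta'=a$, $\gamma=\eta-a$ and $\alpha+\beta=2a+\gamma$. Since $\alpha>2a$, we have $\beta<\gamma$, and so $\beta=0$. After permuting slots,
$$F=[a+\eta,0;\ \eta-a,2a;\ 2a,0],\qquad F'=[a,\eta;\ \eta,a;\ a,a].$$
These differ by Lemma 2.2(c).

Suppose that $q_{km}>q'_{mk}$. If $\eta\le\alpha$, tilting slot 1 and then slot 2 turns the left side of the first equation in (2.8) into its right side, with a strict decrease. So $\eta>\alpha$. Then $\beta>\alpha'$ and $\gamma>\delta'$, so $\beta=\gamma$ and $\alpha-2a=\alpha'-\delta'$. Hence $\alpha=3a$, $\alpha'=a$, $\delta'=0$ and $\gamma>a$. After permuting slots,
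$$F=[3a,\gamma;\ \gamma,2a;\ 2a,0],\qquad F'=[a,a;\ a,\eta;\ \eta,0].$$
By Lemma 2.2(a), the first has $\psi<0$ and the second has $\psi>0$. This final contradiction shows that no pair is defective. ∎

### 2.3. Modules and principal minors

A *cut* of a square matrix is a partition of its indices into two sets, each of size at least two, for which both off-diagonal blocks have rank at most one. The associated *cut-transpose* is
$$\begin{pmatrix}M_1&uv^T\\ wz^T&M_2\end{pmatrix}\longmapsto\begin{pmatrix}M_1&uw^T\\ vz^T&M_2^T\end{pmatrix}.$$

**Theorem 2.4** ([5, Theorem 1.1]; the case without cuts is in [11, 12]). *Two irreducible matrices $M$ and $M'$ have equal corresponding principal minors if and only if a finite sequence of cut-transposes takes $M$ to a matrix diagonally similar to $M'$ or to $M'^T$.*

The next two lemmas are in substance the uniform-start case of [14, Theorem B(iii)], and the bordering argument also appears in [14]. We include proofs for completeness. From now on, $X$ denotes a diagonal matrix of indeterminates.

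**Lemma 2.5.** *For real square matrices $P$ and $P'$, the following are equivalent.*

*(a) $P+gJ$ and $P'+gJ$ have equal principal minors for every $g$.*

*(b) $P'$ is obtained from $P$ by successively transposing modules.*

*Proof.* Let $C$ be a module. Taking a Schur complement shows that $\det(X+P)$ depends on $P_C$ only through $\det(X_C+P_C)$ and $\mathbf 1^T(X_C+P_C)^{-1}\mathbf 1$. Both are invariant under transposition. Since $C$ is also a module of $P+gJ$, (b) implies (a).

Conversely, let $\hat P=\begin{pmatrix}0&\mathbf 1^T\\ \mathbf 1&P\end{pmatrix}$, with new index $0$. We have $\det(P_S+gJ)=\det P_S-g\det\hat P_{S\cup\{0\}}$. So (a) says that the irreducible matrices $\hat P$ and $\hat P'$ have equal principal minors.

In a cut of $\hat P$, the border of ones forces the side not containing $0$ to be a module of $P$. Up to diagonal similarity, the cut-transpose transposes this module, and possibly then the whole matrix. Cut-transposes also respect diagonal similarity. By Theorem 2.4, $\hat P'$ is diagonally similar to $\hat Q$ for some $Q$ obtained from $P$ as in (b). The border forces the similarity to be scalar, so $P'=Q$. ∎

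**Lemma 2.6.** *Suppose that $P$ and $P'$ each have constant row sums and satisfy Lemma 2.5(b). Then they are related by a sequence of balanced reversals.*

*Proof.* The two matrices have the same total sum, hence the same row sums. We induct on the order, using modular decomposition [9, 8]. A matrix of order at least two falls under exactly one of the following cases.

1. For some numbers $s,t$, the digraph of pairs $(i,j)$, $i\ne j$, with $(p_{ij},p_{ji})\ne(s,t)$ is not strongly connected. Let $C_1,\dots,C_m$ be its strong components.
2. There are no such $s,t$. Then the maximal proper modules $C_1,\dots,C_m$ partition the index set.

In both cases the parts are modules, and every module lies in one part or is a union of parts.

Transposing a module preserves the case and the partition. For case 1, reversing the arcs inside a module of a digraph does not change its strong components. For case 2, the parts remain modules and the operation can be undone.

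It follows that $P_{C_r}$ and $P'_{C_r}$ have constant row sums and are related by module transpositions. By induction, we may assume that they are equal for all $r$.

It remains to compare the entries between parts. In case 2, they are either all unchanged or all exchanged. If they are exchanged, equality of row sums is exactly (1.1). In case 1 with $s=t$, they all equal $s$. In case 1 with $s\ne t$, the parts are linearly ordered, with entries $s$ toward earlier parts and $t$ toward later ones. The row sums then determine how many vertices precede each part, so the two orders agree. ∎

### 2.4. Recovering the directions

We now pass from escape times to minors. The induction on sets follows the pattern used for Perron roots in [7] and [14, Proposition 3.4]. The additional difficulty is that each new set brings two unknown minors and only one equation.

**Proposition 2.7.** *If $G$ and $G'$ are simple and $\tau=\tau'$, then $P+gJ$ and $P'+gJ$ have equal principal minors for every $g$.*

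*Proof.* We first record a property of simple graphs.

(∗) *For a $2\times2$ minor of $P+gJ$ with four distinct indices, whether it vanishes does not depend on $g>0$.*

Indeed, in row $r$ the ratio of the two entries is $1$ or $(1+1/(gd_r))^{\pm1}$. So the minor vanishes exactly when both rows are constant or the two rows coincide.

We induct on $|S|$. For $|S|\le2$, the minors on $S$ agree by Proposition 2.3. Let $|S|\ge3$, and put $M=P_S+gJ$ and $N=X+M$. By induction,
$$c(g)=\det N-\det N'$$
does not depend on $X$. We must show that the polynomial $c$ is zero.

If $S=V$, take $X=-(1+gn)I$. Both matrices annihilate $\mathbf 1$, so $c(g)=0$. If $S\ne V$, put $g_0=1/F(S)>0$. The identity
$$\det(I-P_S-gJ)=\det(I-P_S)\,\bigl(1-gF(S)\bigr)$$
gives $c(g_0)=0$. So at $g_0$, the matrices $M$ and $M'$ have equal principal minors and positive off-diagonal entries.

*Case 1: $M$ has a cut $(U_1,U_2)$ at $g_0$.* By (∗), this is a cut for all $g>0$. Fix $i\in U_1$ and $j\in U_2$, and let $R=S\setminus\{i,j\}$. Let $\Phi_{ij}$ be the minor of $N$ with rows $(i,R)$ and columns $(j,R)$, and define $\Phi_{ji}$ similarly. The Desnanot–Jacobi identity and the induction hypothesis give
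$$\Phi'_{ij}\Phi'_{ji}-\Phi_{ij}\Phi_{ji}=c(g)\det N_R . \tag{2.11}$$
Taking a Schur complement,
$$\Phi_{ij}=M_{ij}\det(X_R+Z),\qquad Z_{kl}=M_{kl}-M_{kj}M_{il}/M_{ij}.$$
By (∗), the off-diagonal zero pattern of $Z$ is independent of $g>0$. The same is true for the other three minors in (2.11).

Say that a polynomial *splits* if it is the product of a polynomial in the variables of $U_1\setminus\{i\}$ and one in the variables of $U_2\setminus\{j\}$. If a matrix $B$ is irreducible, so is the polynomial $\det(X+B)$ [1, Lemma 5.1]. Hence $\det(X_R+Z)$ splits exactly when no strong component of $Z$ meets both $U_1$ and $U_2$. For each of the four minors, splitting is therefore independent of $g>0$.

The cut gives $Z_{kl}=0$ for $k\in U_1\setminus\{i\}$ and $l\in U_2\setminus\{j\}$. So $\Phi_{ij}$ splits, and likewise $\Phi_{ji}$. By (2.11) and unique factorization, $\Phi'_{ij}$ and $\Phi'_{ji}$ split at $g_0$. They therefore split for every $g>0$.

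Both products in (2.11) now split, and each has a nonzero coefficient of $\prod_{k\in R}X_k^2$. Such a polynomial is determined by its coefficient of $\prod_{k\in U_1\setminus\{i\}}X_k^2$ and its coefficient of $\prod_{k\in U_2\setminus\{j\}}X_k^2$, each a polynomial in the other variables. These coefficients agree for the two products, since the right side of (2.11) has degree at most one in each variable. So the products are equal, and $c(g)=0$ for all $g>0$.

*Case 2: $M$ has no cut at $g_0$.* By Theorem 2.4, there are nonzero numbers $\omega_i$ and a choice of $Q\in\{P'_S,(P'_S)^T\}$ such that
$$Q_{ij}+g_0=\frac{\omega_i}{\omega_j}\,(p_{ij}+g_0).$$
If $\omega_i=\omega_j$, then $Q_{ij}=p_{ij}$. Otherwise Proposition 2.3 gives $Q_{ij}=p_{ji}$.

Suppose that $p_{ij}>0$ and $\omega_i=\omega_j\ne\omega_k$. Then
$$\frac{p_{ki}+g_0}{p_{ik}+g_0}=\frac{p_{kj}+g_0}{p_{jk}+g_0}\ne1 . \tag{2.12}$$
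We claim that $p_{ik}=p_{jk}$ if both are nonzero. If $Q=P'_S$, they equal $p'_{ki}$ and $p'_{kj}$, so both are $1/d_k'$. If $Q=(P'_S)^T$, they equal $p'_{ik}$ and $p'_{jk}$, so $d'_j=d_j$. In this case $p'_{ji}=p_{ij}$ also gives $d'_j=d_i$, which proves the claim.

Thus $(p_{ik},p_{ki})$ and $(p_{jk},p_{kj})$ are corners of a rectangle $\{0,r\}\times\{0,s\}$ with $r,s>0$. Two distinct corners can give the same ratio in (2.12) only if that ratio is $1$. So the two points coincide.

It follows that each weakly connected component of each level set of $\omega$ is a module of $P_S$. The matrix $Q$ arises from $P_S^T$ by transposing these modules. Lemma 2.5 gives $c=0$. ∎

**Theorem 2.8.** *Let $G$ and $G'$ be strongly connected simple graphs on $V$. Then $\tau(S)=\tau'(S)$ for all nonempty $S\subsetneq V$ if and only if $P'$ is obtained from $P$ by a sequence of balanced reversals.*

*Proof.* If $\tau=\tau'$, apply Proposition 2.7 and Lemmas 2.5 and 2.6. Conversely, balanced reversals preserve the principal minors of $P+gJ$ by Lemma 2.5. These minors determine $\mathbf 1^T(X-P_S)^{-1}\mathbf 1$ through
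$$\det(X-P_S-gJ)=\det(X-P_S)\,\bigl(1-g\,\mathbf 1^T(X-P_S)^{-1}\mathbf 1\bigr). \tag{2.13}$$
Setting $X=I$ gives $F(S)$. ∎

**Corollary 2.9.** *Let $G$ and $G'$ be simple, with $\tau=\tau'$.*

*(a) If $P$ has only trivial modules, then either $G'=G$, or $P$ is doubly stochastic and $P'=P^T$.*

*(b) If $G$ is undirected, then $G'=G$.*

*(c) The two walks have the same spectrum and stationary distribution, and each $T_S$ has the same law in both.*

*Proof.* Part (a) follows from Theorem 2.8, and (b) from Proposition 2.3. For (c), the principal minors determine the characteristic polynomial. The stationary probability of $i$ is proportional to $\det(I-P_{V\setminus\{i\}})$. Finally, (2.13) with $X=zI$ determines $\operatorname{Prob}(T_S>t)=n^{-1}\mathbf 1^TP_S^t\mathbf 1$ for every $t$. ∎

**Remark 2.10.** The relaxed energy of [3] is $E_\varepsilon(\phi)=n^{-1}\mathbf 1^T(X-P)^{-1}\mathbf 1$, evaluated at $X=I+\varepsilon^{-1}D^{-1}\operatorname{diag}(1-\phi)$. So simple graphs with equal escape times and equal out-degrees have the same relaxed energy. The rearrangement algorithms of [3] then take the same steps on both, up to tie-breaking. The condition on degrees is automatic if $G$ has constant out-degree, as unweighted nearest-neighbor graphs do.

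## 3. Weighted graphs with no preferred subgraph

We now allow arbitrary nonnegative weights and loops. Call $P$ *flat* if $\tau(S)$ depends only on $|S|$. On a flat graph, every feasible set solves the subgraph detection problem of [3].

The complete graph is flat. To describe the other examples, take $V=\mathbb Z/n\mathbb Z$. For $0<s\le\pi/(n(n-1))$, let $P^{(s)}$ have zero diagonal and
$$P^{(s)}_{i,i+m}=\frac{\cot ns-\cot(s+\pi m/n)}{\cot s-\cot ns},\qquad 1\le m\le n-1 . \tag{3.1}$$
These entries increase strictly with $m$, and the bound on $s$ says that the first is nonnegative. They sum to one by the classical identity
$$\sum_{m=0}^{n-1}\cot(s+\pi m/n)=n\cot ns . \tag{3.2}$$
Let $P^{(0)}$ be the limit as $s\to0$, which is the walk on the complete graph.

Related cotangent matrices were studied by Calogero and Perelomov [4]. The computation of (3.3) below is a trigonometric form of the classical formula for the entry sum of an inverse Cauchy matrix; see [10].

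**Theorem 3.1.** *For an irreducible stochastic matrix $P$ of order $n\ge3$, the following are equivalent.*

*(a) $P$ is flat.*

*(b) On proper subsets of size at most three, $\tau(S)$ depends only on $|S|$.*

*(c) After relabeling, $P=\theta I+(1-\theta)P^{(s)}$ with $0\le\theta<1$ and $0\le s\le\pi/(n(n-1))$.*

*In that case, for $|S|=k$,*
$$\tau(S)=\frac{1}{n(1-\theta)}\cdot\frac{\sin(ks)\,\sin((n-1)s)}{\sin(s)\,\sin((n-k)s)}, \tag{3.3}$$
*interpreted as a limit when $s=0$.*

*Proof.* Replacing $P$ by $\theta I+(1-\theta)P$ divides $\tau$ by $1-\theta$. Under (b), the singletons show that $P$ has constant diagonal. So we may assume throughout that the diagonal is zero. Clearly (a) implies (b).

*(b) implies (c).* By (2.1), we can write
$$1-q_{ij}=\frac1{1+p_{ij}}=\sigma(1+t_{ij}),$$
where $\sigma>0$ is constant, $t_{ij}=-t_{ji}$ and $|t_{ij}|<1$. Since $P$ is stochastic,
$$R_i:=\sum_{j\ne i}\frac1{1+t_{ij}}=\sigma n\qquad\text{for every } i. \tag{3.4}$$
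On a triple, the linear equations in (2.2) are solved by $h_i=\frac\sigma2(1+t_{ji})(1+t_{ki})$ and its two analogues. Their sum is $\frac\sigma2(3-\kappa)$, where
$$\kappa=t_{ij}t_{jk}+t_{jk}t_{ki}+t_{ki}t_{ij}. \tag{3.5}$$
Hence $\kappa$ is the same for all triples. This is also true for $n=3$, where there is only one triple.

Suppose that $\kappa\le0$. If $t_{ij}>0$ and $t_{jk}>0$, then (3.5) gives $t_{ik}>0$. So the relation $t_{ij}>0$ is a strict partial order. If it is nonempty, some row $i$ of $t$ is nonnegative and nonzero, and some row $l$ is nonpositive. Then $R_i<n-1\le R_l$, contradicting (3.4). So $t=0$ and $P=P^{(0)}$.

Suppose that $\kappa=\tan^2s$ with $0<s<\pi/2$. Fix a vertex $0$, put $\vartheta_0=0$, and define $\vartheta_j\in(0,\pi)$ by $t_{0j}=\tan s\cot\vartheta_j$. For the triple $\{0,i,j\}$, equation (3.5) reads
$$t_{ij}(t_{0i}-t_{0j})=\tan^2s+t_{0i}t_{0j}.$$
This shows that the angles are distinct. The cotangent addition formula then gives
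$$t_{ij}=\tan s\,\cot(\vartheta_j-\vartheta_i).$$

Label the vertices in increasing order of angle, and extend the labeling by $\vartheta_{i+n}=\vartheta_i+\pi$. Let $i$ minimize, and $l$ maximize, the periodic function $r\mapsto\vartheta_r-\pi r/n$. For $1\le m\le n-1$,
$$\vartheta_{i+m}-\vartheta_i\ \ge\ \pi m/n\ \ge\ \vartheta_{l+m}-\vartheta_l .$$
Hence $t_{i,i+m}\le t_{l,l+m}$. Since $R_i=R_l$, all these inequalities are equalities, and so $\vartheta_j=\pi j/n$.

The condition $|t_{01}|<1$ now gives $s<\pi/n$. Moreover,
$$1+p_{i,i+m}=\frac{1}{\sigma\,(1+\tan s\cot(\pi m/n))}=\frac{\sin s\cos s}{\sigma}\,\bigl(\cot s-\cot(s+\pi m/n)\bigr).$$
These $n-1$ numbers sum to $n$. By (3.2), the constant factor is $1/(\cot s-\cot ns)$, which gives (3.1). Finally, $p_{01}\ge0$ means that $ns\le s+\pi/n$, which is the stated bound on $s$.

*(c) implies (a).* By continuity we may assume that $s>0$. With $\vartheta_j=\pi j/n$, we have
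$$(I-P)_{ij}=\frac{\cot(s+\vartheta_j-\vartheta_i)-\cot ns}{\cot s-\cot ns}$$
for all $i,j$, including $i=j$. Let $|S|=k<n$. The product below is $\pi$-periodic, has simple poles, and is bounded as $|\operatorname{Im}z|\to\infty$. It therefore has an expansion
$$\prod_{j\in S}\frac{\sin(\vartheta_j-z)}{\sin(s+\vartheta_j-z)}=c_0-\sum_{j\in S}u_j\cot(s+\vartheta_j-z).$$
Letting $\operatorname{Im}z\to\pm\infty$ gives $c_0=\cos ks$ and $\sum_ju_j=\sin ks$. The product vanishes at $z=\vartheta_i$ for each $i\in S$. Therefore
$$(I-P_S)\,u=\frac{\cos ks-\cot ns\,\sin ks}{\cot s-\cot ns}\,\mathbf 1=\frac{\sin(s)\,\sin((n-k)s)}{\sin((n-1)s)}\,\mathbf 1 .$$
Dividing $\sum_ju_j$ by this constant gives $F(S)$, and (3.3) follows. ∎

**Corollary 3.2.** *Let $n\ge4$ and $0<s\le\pi/(n(n-1))$. Exactly $(n-1)!$ irreducible stochastic matrices have the escape times of $P^{(s)}$, one for each cyclic order of $V$. Only two of them can be reached from $P^{(s)}$ by balanced reversals.*

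*Proof.* The value of (3.3) at $k=1$ determines $\theta$. The value at $k=2$ is strictly decreasing in $s$, so it determines $s$. Hence the matrices in question are the relabelings of $P^{(s)}$. The entries (3.1) increase strictly with $m$, so each relabeling determines its cyclic order and has only trivial modules. The only nontrivial balanced reversal is then transposition. ∎

**Remark 3.3.** Theorem 2.8 already fails for multigraphs. On $\mathbb Z/4\mathbb Z$, place $1$, $13$ and $33$ parallel edges from $i$ to $i+1$, $i+2$ and $i+3$, respectively. This is (3.1) with $\tan s=\frac14$. Every pair has $F=47/17$, and all triples are equivalent under rotation. Yet $p_{ij}+p_{ji}$ takes both values $34/47$ and $26/47$. Relabeling the vertices can therefore change the law of $T_{\{i,j\}}$ without changing any value of $\tau$.

## 4. Discussion

For simple graphs, Theorem 2.8 gives a precise form to the claim in [3] that escape times respect direction. The only information lost is the orientation of balanced flows between modules. For weighted graphs, the same score can lose an entire cyclic order, even when there are no nontrivial modules. We close with two questions that these results leave open.

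### 4.1. General weights

We have not classified all pairs of weighted graphs with equal escape times. Both Proposition 2.3 and property (∗) use simplicity. It would be interesting to know whether, for large weighted graphs with only trivial modules, every coincidence other than transposition comes from a matrix of Cauchy type.

### 4.2. Stability

Our results concern exact data, and several steps in Proposition 2.3 rely on integrality. A quantitative version would determine how many sets must be observed, and to what precision, to recover a simple graph up to balanced reversals.
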